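# Two Timescales Suffice: The Slower No-Regret Learner Converges in Every Finite Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative weights, Exp3 and other follow-the-regularized-leader (FTRL) methods can cycle or diverge when they play each other in a zero-sum game. The usual remedies alter the update rule or average its iterates. We show that, for one of the two players, separating the stepsizes is enough. Let the players use $\alpha_n=n^{-\alpha}$ and $\beta_n=n^{-\beta}$, with $1>\alpha>\beta>0$ and $\alpha+\beta>1$. Then, in every finite zero-sum game, the current strategy of the slower player converges almost surely to a minimax strategy. This holds for arbitrary continuous, strongly convex regularizers, and for Exp3 under bandit feedback. For Exp3 in games with a unique minimax strategy, we also prove a finite-time bound of order $\tilde O(n^{-\min\{\alpha-\beta,\,\alpha+\beta-1\}/2})$, which is tight up to logarithms when $\beta\ge 1/2$. In contrast, every constant stepsize ratio fails almost surely in matching pennies. Both the convergence and the rate carry over to independent actor-critic learners in finite-horizon Markov games, and the convergence also holds in games of imperfect information.

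## 1 Introduction

Self-play is a basic tool of Reinforcement Learning (RL): two agents improve their strategies by playing each other. When each agent runs a standard no-regret method, the pair forms a Stochastic Approximation (SA) scheme,

$$\theta_{n+1}=\theta_n-\alpha_n\ell_n,\qquad x_n=\nabla\Phi_1(\theta_n), \tag{1}$$

$$w_{n+1}=w_n-\beta_n m_n,\qquad y_n=\nabla\Phi_2(w_n). \tag{2}$$

Here $\theta_n,w_n$ are vectors of action scores, $\ell_n,m_n$ are noisy loss vectors, and $\nabla\Phi_i$ turns scores into mixed strategies. This is FTRL in its SA form. The softmax map gives multiplicative weights, which is also the tabular natural policy gradient update. With importance-weighted losses, it gives the loss-based form of Exp3 (Auer et al. 2002).

In zero-sum games, these dynamics are the standard example of non-convergence. They are recurrent in continuous time (Mertikopoulos, Papadimitriou, and Piliouras 2018) and move away from interior equilibria in discrete time (Bailey and Piliouras 2018). Convergence of the strategies actually played has therefore been sought by modifying the algorithm. The main devices are optimism (Daskalakis and Panageas 2019; Wei et al. 2021) and penalties added to the payoffs (Perolat et al. 2021; Cai et al. 2023). Shugart and Altschuler (2025) instead allow negative stepsizes. Under bandit feedback, Fiegel et al. (2025) identify $n^{-1/4}$ as the best worst-case rate when both players must converge, and Zhang (2026) pursues this rate in discounted Markov games. Both use purpose-built algorithms.

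A separate literature studies SA with $\alpha_n/\beta_n\to0$. Borkar (1997) gave conditions for convergence, and Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006) found asymptotic rates. Dalal, Szörényi, and Thoppe (2020) proved tight finite-time rates in the linear case. For recent nonlinear results, see Sarkar and Aggarwal (2026) and Singh, Borkar, and Moulines (2026). Dalal et al. observed that their rates favour a single timescale, and asked what can provably be gained from two. This theory assumes that the fast iterate has an attracting equilibrium when the slow one is frozen. It does not apply to (1)–(2), where freezing $\theta_n$ leaves $w_n$ with a constant drift.

Two lines of work are closest to ours. Leslie and Collins (2003) gave the players different timescales, but used smoothed best responses, whose rest points are equilibria of a perturbed game. Daskalakis, Foster, and Golowich (2020), building on Lin, Jin, and Jordan (2020), analysed two-timescale projected policy gradient in zero-sum Markov games. They tune the stepsizes and forced exploration to a target accuracy, and bound the slow player's suboptimality on average over the iterations. Their argument uses the fact that a projected gradient learner recovers quickly from any past state. An FTRL learner lacks this property: the larger its steps, the larger the score differences that it must later undo.

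### Our Contributions

Our main result (Theorem 3) is that the slow strategy $x_n$ in (1)–(2) converges almost surely to a minimax strategy. It needs no uniqueness of equilibrium, and the players may use different regularizers. To our knowledge, it is the first last-iterate guarantee for these unmodified dynamics in general finite zero-sum games.

Theorem 4 gives a high-probability bound for Exp3, valid at all times, when the minimax strategy is unique. Its rate approaches $n^{-1/4}$ when $\beta=1/2$ and $\alpha\to1$. Proposition 5 gives a matching lower bound for $\beta\geq1/2$. Theorem 6 extends the convergence and the rate to finite-horizon Markov games, with no loss in the exponent. Corollary 7 treats imperfect information.

The proofs start from the quantity that FTRL conserves in continuous time (Hofbauer 1996; Mertikopoulos, Papadimitriou, and Piliouras 2018). We add a cross term to it, a device familiar from damped oscillators and hypocoercivity (Villani 2009). Two insights follow.

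**A Vanishing Ratio Acts as Friction.** The conserved quantity is a slow-player term plus $\alpha_n/\beta_n$ times a fast-player term. Lowering the ratio drains the second term. The players' oscillation keeps transferring energy from the first term to the second, so both vanish.

**One vs Two Timescales.** In a single fixed $2\times2$ game, the slow player converges with probability one under two timescales, and with probability zero under every constant ratio. This gives a qualitative answer to the question of Dalal et al.

## 2 Main Result

Fix $A\in[0,1]^{d_1\times d_2}$. The row player picks $x$ in the simplex $\Delta_1$, the column player picks $y\in\Delta_2$, and the row player pays $x^\top Ay$. Let $v$ be the value of the game and let

$$X^*=\{x\in\Delta_1:\ \max_b(A^\top x)_b=v\}$$

be the set of minimax strategies. Let $h_i$ be continuous and strongly convex on $\Delta_i$, and put $\Phi_i(z)=\max_{p\in\Delta_i}\{\langle z,p\rangle-h_i(p)\}$. The maximizer is $\nabla\Phi_i(z)$. The *entropic* choice $h_i(p)=\sum_a p_a\ln p_a$ gives the softmax. The initial scores $\theta_1,w_1$ are deterministic and arbitrary.

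$\mathcal A_1$ **(Stepsizes).** $\alpha_n=n^{-\alpha}$ and $\beta_n=n^{-\beta}$, where $1>\alpha>\beta>0$ and $\alpha+\beta>1$.

$\mathcal A_2$ **(Feedback).** There is a filtration $\{\mathcal F_n\}$ for which $\ell_n,m_n$ are $\mathcal F_{n+1}$-measurable. Writing $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$,

$$\mathbb E_n\ell_n=Q_ny_n,\qquad \mathbb E_nm_n=2\cdot\mathbf 1-Q_n^\top x_n$$

for $\mathcal F_n$-measurable matrices $Q_n\in[0,1]^{d_1\times d_2}$. The errors $\varepsilon_n=\max_{a,b}|Q_n(a,b)-A(a,b)|$ satisfy $\sum_n\alpha_n\varepsilon_n<\infty$ a.s.

$\mathcal A_3$ **(Noise).** For some constant $\sigma$, the row player satisfies one of the following conditions for all $n$. The column player satisfies one of the analogous conditions.

- (a) $\|\ell_n\|_\infty\le\sigma$.
- (b) $h_1$ is entropic, $\ell_n\ge0$, $\langle x_n,\ell_n\rangle\le\sigma$, and $\mathbb E_n\sum_a x_n(a)\ell_n(a)^2\le\sigma$.

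For a fixed matrix game, $Q_n=A$. The errors $\varepsilon_n$ will later accommodate a critic. The offset $2$ keeps the column player's losses positive and does not affect the mean dynamics.

**Definition 1 (Bandit Play).** Both regularizers are entropic. Given $\mathcal F_n$, actions $a_n\sim x_n$ and $b_n\sim y_n$ are drawn independently. A cost $c_n\in[0,1]$ with conditional mean $Q_n(a_n,b_n)$ is observed, and

$$\ell_n(a)=\frac{c_n\,\mathbb 1\{a=a_n\}}{x_n(a)},\qquad m_n(b)=\frac{(2-c_n)\,\mathbb 1\{b=b_n\}}{y_n(b)}.$$

This is Exp3 against Exp3, with no forced exploration. Neither player sees the other's action. Both satisfy $\mathcal A_3$(b).

**Definition 2 (Tameness).** A random variable $Z\ge0$ is *tame* if $\mathbb P\{Z>t\}\le Ct^{-\eta}$ for some $C,\eta>0$ and all $t>0$.

Sums, products and positive powers of tame variables are tame.

**Theorem 3 (Main Result).** *Under $\mathcal A_1$–$\mathcal A_3$, the sequence $x_n$ converges almost surely to a random point of $X^*$.*

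For the rate, set

$$\nu=\min\{\alpha-\beta,\ \alpha+\beta-1\},\qquad g_n=\frac{n^\nu}{\ln^3(n+2)}.$$

**Theorem 4 (Finite-Time Bound).** *Assume $\mathcal A_1$, $\mathcal A_2$ and bandit play. Suppose that $X^*=\{p^*\}$ and that $\sum_n g_n\alpha_n\varepsilon_n$ is tame. Then there is a constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|x_n-p^*\|_1\le C\,\delta^{-C}\,\frac{\ln^{3/2}(n+2)}{n^{\nu/2}}\qquad\text{for all }n\ge1.$$

### Comments on Main Result

1. The stepsizes require no knowledge of the game or of a target accuracy. The fast ones need not be square summable.
2. Uniqueness of the minimax strategy holds on an open dense set of games (Bohnenblust, Karlin, and Shapley 1950).
3. The constant in Theorem 4 depends on $A,\alpha,\beta$, the initial scores, and the tail of $\sum_n g_n\alpha_n\varepsilon_n$. It does not depend on the sample path. It is not uniform over games, so the theorem is not an improvement of the worst-case rates cited above.

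### 2.1 Tightness

Matching pennies is the game in which $A$ is the $2\times2$ identity matrix. Its only equilibrium is $p^*=q^*=(\frac12,\frac12)$.

**Proposition 5 (Lower Bound).** *Consider bandit play in matching pennies, with $c_n=A(a_n,b_n)$. Let $\alpha_n=\alpha_0n^{-\alpha}$ and $\beta_n=n^{-\beta}$, where $\alpha_0>0$ and $0<\beta\le\alpha<\min\{1,3\beta\}$. Then, almost surely,*

$$\limsup_{n\to\infty}\,n^{(\alpha-\beta)/2}\,\|x_n-p^*\|_1>0\qquad\text{and}\qquad y_n\not\to q^*.$$

*Proof.* See Appendix A. ∎

For $\alpha>\beta\ge1/2$, this matches Theorem 4 up to the logarithm. For $\alpha=\beta$, it shows that every constant ratio $\alpha_0$ fails. It also shows that Theorem 3 cannot be extended to the fast player. An optimal strategy for that player is obtained from a second run with the roles exchanged.

## 3 Applications to Reinforcement Learning

### 3.1 Background

A finite-horizon zero-sum Markov game has finitely many states, divided into layers $\mathcal S_1,\dots,\mathcal S_H$. At a state $s\in\mathcal S_h$, the players simultaneously choose actions from finite sets. The row player pays a random cost in $[0,1/H]$, and the game moves to a random state $s'\in\mathcal S_{h+1}$. The joint law of the cost and $s'$ depends only on $s$ and the actions. Layer $\mathcal S_{H+1}$ is terminal and has value zero.

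The minimax value $V^*(s)$ is the value of the *stage game*

$$A_s(a,b)=\mathbb E[\text{cost}+V^*(s')\mid s,a,b].$$

For a Markov policy $x$ of the row player, let $V^{x,\dagger}(s)$ be its expected total cost from $s$ against a best response. The policy is *minimax* if $V^{x,\dagger}=V^*$. We assume exploring starts: the initial states of the episodes are i.i.d., and each nonterminal state has probability at least $\pi_0>0$.

### 3.2 Independent Actor-Critic

Each player observes the states, the costs and its own actions. It keeps a score vector at each state and a critic $\hat V$, initially zero. On the $k$-th visit to $s$, it does the following.

1. Sample an action from the softmax of its scores at $s$, and observe the cost and $s'$.
2. Form the target $c=\text{cost}+\hat V(s')$, which lies in $[0,1]$.
3. Update its scores at $s$ as in Definition 1, using $c$ and its own stepsize, $\alpha_k$ or $\beta_k$.
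4. Set $\hat V(s)\leftarrow\hat V(s)+(c-\hat V(s))/k$.

The two critics coincide without any communication. This is the architecture of V-learning (Jin et al. 2021), without its bonuses, implicit exploration or final mixing of past policies. Let $x^{(n)}$ be the row player's policy at the start of episode $n$.

**Theorem 6.** *Assume $\mathcal A_1$. In every game as above, $x^{(n)}$ converges almost surely to a minimax policy. If every stage game has a unique minimax strategy, then there is a constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_s\big[V^{x^{(n)},\dagger}(s)-V^*(s)\big]\le C\,\delta^{-C}\,\frac{\ln^{3/2}(n+2)}{n^{\nu/2}}\qquad\text{for all }n\ge1.$$

*Proof.* See Appendix B. ∎

### 3.3 Imperfect Information

Consider a finite zero-sum extensive-form game with perfect recall and terminal costs in $[0,1]$. Let $A$ be its normal form, and let both players use entropic regularizers on their pure strategies. For a leaf $z$, let $S_i(z)$ be the set of pure strategies of player $i$ that agree with its moves on the path to $z$. Each player knows its own set after a play. If play $n$ ends at $z$, put

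$$\ell_n=\frac{c(z)\,\mathbb 1_{S_1(z)}}{x_n(S_1(z))},\qquad m_n=\frac{(2-c(z))\,\mathbb 1_{S_2(z)}}{y_n(S_2(z))}.$$

Such updates can be carried out on the game tree, without listing the pure strategies (Farina et al. 2022).

**Corollary 7.** *Under $\mathcal A_1$, the strategy $x_n$ converges almost surely to a minimax strategy.*

*Proof.* Leaf $z$ has probability $x_n(S_1(z))\,y_n(S_2(z))$ times the probability of its chance moves. Summing over leaves gives $\mathcal A_2$ with $Q_n=A$. Also, $\langle x_n,\ell_n\rangle\le1$, and $\mathbb E_n\sum_ax_n(a)\ell_n(a)^2$ is at most the number of leaves. The column player is handled in the same way. Hence Theorem 3 applies. ∎

## 4 Proof of the Main Result

We first derive two drift inequalities, and then combine them in two ways to obtain Theorems 3 and 4. Throughout, $C$ and $\eta$ are positive deterministic constants that may change from line to line. Put

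$$\kappa=\alpha-\beta,\qquad \rho_n=\alpha_n/\beta_n,\qquad e_n=\alpha_n(\beta_n+\varepsilon_n).$$

By $\mathcal A_1$ and $\mathcal A_2$, we have $\sum_ne_n<\infty$ a.s.

### 4.1 Preliminaries

Every matrix game has a strictly complementary equilibrium $(p^*,q^*)$ (Goldman and Tucker 1956). That is, if $I$ and $J$ are the supports of $p^*$ and $q^*$, then

$$Aq^*=v\text{ on }I,\quad Aq^*>v\text{ off }I,\qquad A^\top p^*=v\text{ on }J,\quad A^\top p^*<v\text{ off }J.$$

Fix such a pair and define

$$f_b(x)=(A^\top x)_b-x^\top Aq^*,\qquad G_n=\sum_bq^*_bf_b(x_n)^2,\qquad B_n=x_n(I^c)+y_n(J^c).$$

Let $\mathcal L$ be the affine set of vectors $p$ that sum to one, vanish off $I$, and satisfy $f_b(p)=0$ for $b\in J$. Let $\mathcal P=\mathcal L\cap\Delta_1$. Every $p\in\mathcal L$ satisfies $A^\top p=v$ on $J$. Hence, for some $\eta_0>0$,

$$p^{*\top}Ay_n-x_n^\top Aq^*\le-\eta_0B_n,\qquad |p^\top Ay_n-v|\le B_n\quad(p\in\mathcal P). \tag{3}$$

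**Lemma 8.** *Let $V_n,u_n,z_n\ge0$ be adapted, with $\mathbb E_nV_{n+1}\le V_n+u_n-z_n$ for $n\ge n_0$.*

1. *On $\{\sum u_n<\infty\}$, almost surely, $V_n$ converges and $\sum z_n<\infty$.*
2. *If $V_{n_0}\le R$, then $\mathbb P\{\sum u_n\le R,\ \sup V_n+\sum z_n>2t\}\le2R/t$.*

*Proof.* Part 1 is the theorem of Robbins and Siegmund (1971). For part 2, stop $R+V_n+\sum_{k<n}(z_k-u_k)$ at the first $n$ with $\sum_{k\le n}u_k>R$. The result is a nonnegative supermartingale that starts at or below $2R$. Apply the maximal inequality. ∎

Adding a constant to $h_i$ does not change the algorithm, so assume $h_i\le0$. The vectors

$$\lambda_n=\Phi_1(\theta_n)\mathbf 1-\theta_n,\qquad \mu_n=\Phi_2(w_n)\mathbf 1-w_n$$

are then nonnegative. In the entropic case, they equal $-\ln x_n$ and $-\ln y_n$.

**Lemma 9.** *There are $r_n\ge0$ with*

$$\lambda_{n+1}-\lambda_n=\alpha_n\big(\ell_n-\langle x_n,\ell_n\rangle\mathbf 1\big)+r_n\mathbf 1. \tag{4}$$

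*Moreover, $\mathbb E_nr_n\le C\alpha_n^2$, $\ \mathbb E_n\|\ell_n\|_\infty\le C$, and $\|x_{n+1}-x_n\|_1\le C\alpha_n$. The same statements hold for $\mu_n,\beta_n,m_n,y_n$, with remainders $r_n'$.*

*Proof.* Take $r_n=\Phi_1(\theta_{n+1})-\Phi_1(\theta_n)+\alpha_n\langle x_n,\ell_n\rangle$, which is nonnegative by convexity. Under $\mathcal A_3$(a), the bounds follow because $\nabla\Phi_1$ is Lipschitz.

Under $\mathcal A_3$(b), the inequalities $\ln t\le t-1$ and $e^{-t}\le1-t+t^2/2$ for $t\geq 0$ give

$$r_n=\ln\langle x_n,e^{-\alpha_n\ell_n}\rangle+\alpha_n\langle x_n,\ell_n\rangle\le\tfrac12\alpha_n^2\sum_ax_n(a)\ell_n(a)^2.$$

The vector $\ell_n$ is nonnegative and has bounded mean, so $\mathbb E_n\|\ell_n\|_\infty\le C$. Finally, Jensen's inequality gives $x_{n+1}\le e^{\sigma\alpha_n}x_n$ coordinatewise. Since both vectors sum to one, the last bound follows. ∎

### 4.2 Two Drift Inequalities

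Define the energy and its fast part by

$$E_n(p,q)=\langle p,\lambda_n\rangle+\rho_n\langle q,\mu_n\rangle,\qquad K_n=\rho_n\langle q^*,\mu_n\rangle.$$

**Lemma 10 (Friction).** *For all $p\in\Delta_1$ and $q\in\Delta_2$,*

$$\mathbb E_nE_{n+1}(p,q)\le E_n(p,q)+\alpha_n\big(p^\top Ay_n-x_n^\top Aq\big)-\frac{\kappa}{4n}\,\rho_n\langle q,\mu_n\rangle+Ce_n.$$

*Proof.* The increment of the energy is

$$\langle p,\lambda_{n+1}-\lambda_n\rangle+\rho_{n+1}\langle q,\mu_{n+1}-\mu_n\rangle-(\rho_n-\rho_{n+1})\langle q,\mu_n\rangle.$$

By Lemma 9, the first two terms have conditional mean at most

$$\alpha_n(p-x_n)^\top Q_ny_n+\rho_{n+1}\beta_n\,x_n^\top Q_n(y_n-q)+C\alpha_n\beta_n.$$

Since $|\rho_{n+1}\beta_n-\alpha_n|\le\alpha_n/n\le\alpha_n\beta_n$, the terms $x_n^\top Q_ny_n$ cancel up to this error. Replacing $Q_n$ by $A$ costs at most $2\alpha_n\varepsilon_n$. Finally, $\rho_n-\rho_{n+1}\ge\kappa(n+1)^{-\kappa-1}\ge\kappa\rho_n/(4n)$. ∎

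Lemma 10 controls the fast player's share of the energy. To reach the slow player, introduce the cross term

$$W_n=\rho_n\sum_bq_b^*f_b(x_n)\mu_n(b),\qquad Y_n=n^{\alpha-1}W_n.$$

Since $|f_b|\le1$ on $\Delta_1$, we have $|W_n|\le K_n$.

**Lemma 11 (Transfer).** *For some constant $C_1$,*

$$\mathbb E_nY_{n+1}\le Y_n-\frac{G_n}{2n}+\frac{C_1K_n}{n}+Ce_n.$$

*Proof.* Write $\Delta\mu=\mu_{n+1}-\mu_n$. Then

$$\begin{aligned}W_{n+1}-W_n={}&\rho_{n+1}\sum_bq^*_bf_b(x_n)\Delta\mu(b)\\&+\rho_{n+1}\sum_bq_b^*\big[f_b(x_{n+1})-f_b(x_n)\big]\Delta\mu(b)\\&+\sum_bq_b^*\big[\rho_{n+1}f_b(x_{n+1})-\rho_nf_b(x_n)\big]\mu_n(b).\end{aligned}$$

Because $\sum_bq^*_bf_b=0$, multiples of $\mathbf 1$ in $\Delta\mu$ do not contribute to the first line. Its conditional mean is therefore

$$-\rho_{n+1}\beta_n\sum_bq^*_bf_b(x_n)(Q_n^\top x_n)_b\le-\alpha_nG_n+Ce_n.$$

By Lemma 9, the bracket in the second line is $O(\alpha_n)$ and $\mathbb E_n\|\Delta\mu\|_\infty\le C\beta_n$. That line thus has conditional mean at most $C\alpha_n^2$. The third line is at most $C(\alpha_n+1/n)K_n$. Hence

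$$\mathbb E_nW_{n+1}-W_n\le-\alpha_nG_n+C\alpha_nK_n+Ce_n.$$

The claim follows from $\frac1{2n}\le(n+1)^{\alpha-1}\alpha_n\le\frac1n$ and $|(n+1)^{\alpha-1}-n^{\alpha-1}|\le\frac1n$. ∎

### 4.3 Proof of Theorem 3

**Step 1: a good subsequence.** Let $L_n=E_n(p^*,q^*)+\min\{1,\kappa/(8C_1)\}\,Y_n$. This is nonnegative because $|Y_n|\le K_n$. Lemmas 10 and 11, together with (3), give

$$\mathbb E_nL_{n+1}\le L_n-\eta_0\alpha_nB_n-\eta\,\frac{K_n+G_n}{n}+Ce_n.$$

By Lemma 8, almost surely,

$$\sum_n\alpha_nB_n<\infty,\qquad\sum_n\frac{K_n+G_n}{n}<\infty. \tag{5}$$

As $\alpha_n\ge1/n$, there is a subsequence along which $K_n+G_n+B_n\to0$ and $x_n$ converges. Its limit $\bar p$ lies in $\mathcal P$.

**Step 2: the whole sequence.** For $p\in\mathcal P$, (3) and $x_n^\top Aq^*\ge v$ give $p^\top Ay_n-x_n^\top Aq^*\le B_n$. By (5) and Lemmas 8 and 10, $E_n(p,q^*)$ converges a.s. The energy is affine in $p$, and $\mathcal P$ has finitely many vertices. So, almost surely, it converges for all $p\in\mathcal P$ at once, including $\bar p$. Taking $p=p^*$ also shows that $\lambda_n$ is bounded on $I$.

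Consider

$$\Gamma_n=h_1(\bar p)+\langle\bar p,\lambda_n\rangle=h_1(\bar p)+\Phi_1(\theta_n)-\langle\bar p,\theta_n\rangle.$$

Strong convexity gives $\Gamma_n\ge\eta\|x_n-\bar p\|_1^2$. On the other hand, $h_1(x_n)+\langle x_n,\lambda_n\rangle=0$. Since $\lambda_n\ge0$ and $\bar p$ vanishes off $I$,

$$\Gamma_n\le h_1(\bar p)-h_1(x_n)+\sum_{a\in I}|\bar p_a-x_n(a)|\,\lambda_n(a).$$

Thus $\Gamma_n+K_n\to0$ along the subsequence. But $\Gamma_n+K_n=h_1(\bar p)+E_n(\bar p,q^*)$ converges, so its limit is zero. Hence $x_n\to\bar p$.

**Step 3: optimality.** Fix a column $b$. Apply Lemma 10 with $p=p^*$ and with $q$ the point mass at $b$. The drift is at most

$$\alpha_n\big(v-(A^\top x_n)_b\big)+Ce_n.$$

On the event $\{(A^\top\bar p)_b>v\}$, the first term has summable positive part. Its negative part is not summable, because $\sum\alpha_n=\infty$. By Lemma 8, this event has probability zero. Therefore $\bar p\in X^*$ a.s. ∎

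### 4.4 Proof of Theorem 4

Let $D_n=\mathrm{KL}(p^*\|x_n)$, so that $D_n+K_n$ equals $E_n(p^*,q^*)$ up to a constant. We prove that

$$Z=\sup_ng_nD_n+\sum_ng_n\Big(\frac{D_n}{n}+\alpha_nB_n\Big)\quad\text{is tame.} \tag{6}$$

Pinsker's inequality then gives the theorem. The weights satisfy

$$\eta\le g_n\le n,\qquad \eta g_n\le g_{n+1}\le\Big(1+\frac1n\Big)g_n,\qquad\sum_ng_n\Big(\alpha_n\beta_n+\frac{\rho_n\ln n}{n}\Big)<\infty.$$

In particular, $\sum g_ne_n$ and $\sum e_n$ are tame. By (3), Lemma 10, and part 2 of Lemma 8 with $t=R^2$, so is $\sup_n(D_n+K_n)$.

**Step 1: geometry.** By strict complementarity, every point of $\mathcal L$ close to $p^*$ is minimax. Uniqueness therefore forces $\mathcal L=\{p^*\}$. Since $\mathcal L$ is defined by linear equations,

$$\operatorname{dist}(x_n,\mathcal L)\le C\big(\sqrt{G_n}+B_n\big). \tag{7}$$

For $p\in\mathcal P$, the inequality $\ln t\le t-1$ gives

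$$\mathrm{KL}(p\|x)\le\sum_{a\in I}\frac{(p_a-x_a)^2}{x_a}+x(I^c). \tag{8}$$

If $x_n\ge p^*/2$ on $I$, these yield $D_n\le C(G_n+B_n)$. Otherwise, (7) yields $G_n+B_n\ge\eta$. So there is a constant $C_2$ such that, for every $R\ge1$,

$$D_n\le R\quad\Longrightarrow\quad D_n\le C_2R\,(G_n+B_n). \tag{9}$$

Fix $R\ge3$ and set $\Lambda=6C_2R$. Let $n_0$ be the least integer with $n_0^{1-\alpha}\ge C_3R^2$, where $C_3$ is a sufficiently large constant. For $n\ge n_0$, redefine

$$L_n=D_n+K_n+\Lambda Y_n.$$

Since $\Lambda n^{\alpha-1}\le1/2$, we have $D_n+K_n/2\le L_n\le D_n+2K_n$.

**Step 2: rarely played columns.** The large weight $\Lambda$ creates a positive drift $C_1\Lambda K_n/n$, which we offset using the form of the bandit estimates. Call $b\in J$ *dormant* at time $n$ if $y_n(b)<n^{-2}$. Let $\Omega_n$ be the event that the sampled column $b_n$ is dormant. Then

$$\mathbb P\Big(\bigcup_{n\ge n_0}\Omega_n\Big)\le C/n_0\le C/R. \tag{10}$$

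If no column is dormant, then $K_n\le2\rho_n\ln n$. Suppose instead that $b$ is dormant. On $\{b_n=b\}$, Lemma 9 gives

$$\mu_{n+1}(b)\ge\beta_n(2-c_n)\Big(\frac1{y_n(b)}-1\Big)\ge\frac{\beta_n}{2y_n(b)}.$$

This event has conditional probability $y_n(b)$, and $L_{n+1}\ge K_{n+1}/2$. Hence, for some constant $\eta_1>0$,

$$\mathbb E_n\big[L_{n+1}\mathbb 1_{\Omega_n}\big]\ge\eta_1\alpha_n\,\mathbb 1\{\text{some column is dormant}\}. \tag{11}$$

**Step 3: contraction.** Combining (3), (11) and Lemmas 10 and 11,

$$\begin{aligned}\mathbb E_n\big[L_{n+1}\mathbb 1_{\Omega_n^c}\big]\le{}&L_n-\eta_0\alpha_nB_n-\frac{\Lambda G_n}{2n}+\frac{C_1\Lambda K_n}{n}\\&-\eta_1\alpha_n\mathbb 1\{\text{some column is dormant}\}+CRe_n.\end{aligned}$$

Suppose $D_n+K_n\le R$, and recall that $n\alpha_n\ge C_3R^2$. By (9),

$$\frac{3D_n}{n}\le\frac{\Lambda G_n}{2n}+\frac{\eta_0}2\alpha_nB_n.$$

Also, $(C_1\Lambda+6)K_n/n$ is at most $\eta_1\alpha_n$. When no column is dormant, it is at most $CR\rho_n\ln n/n$. Using $3L_n\le3D_n+6K_n$, we obtain

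$$\mathbb E_n\big[L_{n+1}\mathbb 1_{\Omega_n^c}\big]\le\Big(1-\frac3n\Big)L_n-\frac{\eta_0}{2}\alpha_nB_n+CR\Big(e_n+\frac{\rho_n\ln n}{n}\Big). \tag{12}$$

**Step 4: conclusion.** Let $\chi_n$ be the indicator that $D_k+K_k\le R$ for $n_0\le k\le n$ and that no $\Omega_k$ with $n_0\le k<n$ occurs. By (12), Lemma 8 applies with

$$V_n=\chi_ng_nL_n,\qquad z_n=\eta\chi_ng_n\Big(\frac{L_n}n+\alpha_nB_n\Big),\qquad u_n=CRg_n\Big(e_n+\frac{\rho_n\ln n}n\Big).$$

Here $V_{n_0}\le2Rn_0$, and $\sum u_n\le CR^2$ whenever $\sum g_ne_n\le R$. If $\sup_n(D_n+K_n)\le R$, the indices below $n_0$ contribute at most $CRn_0^2$ to $Z$. Since $n_0$ is polynomial in $R$, part 2 of Lemma 8 and (10) give

$$\mathbb P\{Z>R^C\}\le\mathbb P\Big\{\sup_n(D_n+K_n)>R\Big\}+\mathbb P\Big\{\sum_ng_ne_n>R\Big\}+\frac CR.$$

The right side is at most $CR^{-\eta}$, which proves (6). ∎

## 5 Discussion

Timescale separation is usually introduced so that the fast iterate can settle near an equilibrium. Here it helps even though the fast player need not approach its equilibrium strategy. The decrease of the stepsize ratio damps an oscillation that persists under every fixed ratio.

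Several questions remain open. The proof of Theorem 6 is a backward induction, and it does not cover infinite-horizon discounted games. The rate requires a unique minimax strategy and uses the form of the bandit estimates. We do not know whether its exponent is tight for $\beta<1/2$, or whether $\alpha+\beta>1$ is needed for convergence. Finally, strict complementarity is a polyhedral property, so general convex-concave games would need a further idea.

## Appendix A: Proof of Proposition 5

Identify $x_n,y_n$ with the probabilities of the first actions. With $\rho_n=\alpha_n/\beta_n$, put

$$\bar x_n=(x_n-\tfrac12)/\sqrt{\rho_n},\qquad\bar y_n=y_n-\tfrac12.$$

We show that the events $\{\bar x_n\to0\}$ and $\{\bar y_n\to0\}$ agree up to a null set, and that their intersection is null. The second step is in the spirit of Pemantle (1990). Lemma 9 remains available, since it only uses boundedness of the stepsizes.

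**Step 1.** If $a_n=1$, then

$$x_{n+1}-x_n=-\frac{(1-x_n)\psi}{1-\psi},\qquad\psi=x_n\big(1-e^{-\alpha_nc_n/x_n}\big).$$

Here $0\le\psi\le\alpha_n$ and $|\psi-\alpha_nc_n|\le\alpha_n^2/x_n$. Treating the other action and the other player in the same way gives, for large $n$,

$$\begin{aligned}\mathbb E_n[x_{n+1}-x_n]&=-\alpha_nx_n(1-x_n)(2y_n-1)+O(\alpha_n^2),\\\mathbb E_n[y_{n+1}-y_n]&=\beta_ny_n(1-y_n)(2x_n-1)+O(\beta_n^2).\end{aligned}$$

Let $T_n=\lceil(\alpha_n\beta_n)^{-1/2}\rceil$, which is $o(n)$. Apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma on the windows $[n,n+T_n]$. Almost surely, the martingale parts of $x$ and $y$ on these windows are, respectively,

$$O\big(\alpha_n\sqrt{T_n\ln n}\big)=o(\sqrt{\rho_n}),\qquad O\big(\beta_n\sqrt{T_n\ln n}\big)=o(1).$$

The second estimate uses $\alpha<3\beta$. Likewise, $\alpha_n^2T_n=o(\sqrt{\rho_n})$ and $\beta_n^2T_n=o(1)$. So, uniformly over $k\le T_n$,

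$$\frac{x_{n+k}-x_n}{\sqrt{\rho_n}}=-\frac2{T_n}\sum_{j=n}^{n+k-1}(1+o(1))\,x_j(1-x_j)\,\bar y_j+o(1), \tag{13}$$

$$y_{n+k}-y_n=\frac2{T_n}\sum_{j=n}^{n+k-1}(1+o(1))\,y_j(1-y_j)\,\bar x_j+o(1). \tag{14}$$

If $\bar x_n\to0$, then (14) gives $\bar y_j=\bar y_n+o(1)$ on the window. Equation (13) with $k=T_n$ then gives $\bar y_n\to0$. Conversely, if $\bar y_n\to0$, then (13) gives $\bar x_j=(1+o(1))\bar x_n+o(1)$ on the window. Equation (14) then gives $\bar x_n\to0$.

**Step 2.** Let $U_n=\mathrm{KL}(p^*\|x_n)$ and $U_n'=\mathrm{KL}(q^*\|y_n)$, and set

$$N_n=\frac{U_n}{\rho_n}+U'_n,\qquad\zeta_n=\frac{U_{n+1}-U_n}{\rho_n}+U'_{n+1}-U'_n.$$

On the intersection of the two events, $N_n\to0$. It therefore suffices to show that, for every large $m$, the event

$$\mathcal E_m=\{N_n\le1\text{ for all }n\ge m,\ \ N_n\to0\}$$

is null.

Since $\rho_n$ is nonincreasing, $N_{n+1}\ge N_n+\zeta_n$. The identity $p^{*\top}Ay=x^\top Aq^*$ and (4) give $\mathbb E_n\zeta_n=\mathbb E_n[r_n/\rho_n+r_n']$.

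While $N_n\le1$, both strategies are bounded away from the boundary. The vector $m_n$ then has one zero coordinate and one coordinate in $[1,C]$, so Taylor's formula gives $r'_n\ge\eta\beta_n^2$. Another Taylor expansion, using the increment bounds of Lemma 9, gives $|\zeta_n|\le C\beta_n(\sqrt{N_n}+\beta_n)$. Thus, for large $n$, on $\{N_n\le1\}$,

$$\mathbb E_n\zeta_n\ge\eta\beta_n^2,\qquad\zeta_n^2\le C\beta_n^2(N_n+\beta_n^2). \tag{15}$$

Suppose first that $\sum\beta_n^2=\infty$. Start at time $m$ on $\{N_m\le1\}$, and stop $N_n$ when it first exceeds one. The stopped process is bounded. By (15), its mean at time $n$ is at least $\eta\,\mathbb P(\mathcal E_m)\sum_{k=m}^{n-1}\beta_k^2$. Hence $\mathbb P(\mathcal E_m)=0$.

Now suppose that $\gamma_n=\sum_{k\ge n}\beta_k^2$ is finite. By (15) and Hoeffding's lemma, there is a constant $C_4$ such that, on $\{N_n\le1\}$ and for all $t>0$,

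$$\mathbb E_ne^{-tN_{n+1}}\le\exp\big(-(t-C_4t^2\beta_n^2)N_n-\eta t\beta_n^2+C_4t^2\beta_n^4\big).$$

Fix $\epsilon>0$ and let $t_n=1/(2C_4(\gamma_n+\epsilon))$. Then $t_{n+1}\beta_n^2=O(1/n)$, uniformly in $\epsilon$. So, for large $n$,

$$t_n=\frac{t_{n+1}}{1+2C_4t_{n+1}\beta_n^2}\le t_{n+1}-C_4t_{n+1}^2\beta_n^2.$$

It follows that $\Psi_n=e^{-t_nN_n}\mathbb 1\{N_m,\dots,N_n\le1\}$ satisfies $\mathbb E_n\Psi_{n+1}\le\Psi_n\,e^{-\eta t_{n+1}\beta_n^2/2}$. On $\mathcal E_m$ we have $\Psi_n\to1$, because $t_n$ is bounded. Therefore

$$\mathbb P(\mathcal E_m)\le\exp\Big(-\eta\sum_{n\ge m}\frac{\beta_n^2}{\gamma_{n+1}+\epsilon}\Big).$$

As $\epsilon\downarrow0$, the sum diverges, since $\beta_n^2/\gamma_{n+1}$ is of order $1/n$. ∎

## Appendix B: Proof of Theorem 6

We prove the two assertions together, using the following convention.

- In the *general case*, $g_n$ is replaced by $1$, and "controlled" means almost surely finite.
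- In the *unique case*, $g_n$ is as in Section 2, and "controlled" means tame.

The key point is that the average cost in a stage game is accurate enough to serve as the input to the preceding layer.

### B.1 Accuracy of the Critic

**Lemma 12.** *Assume $\mathcal A_1$, $\mathcal A_2$ and bandit play, with $X^*$ a singleton in the unique case. Let $\hat v_n=\frac1n\sum_{k\le n}c_k$. If $\sum_ng_n\alpha_n\varepsilon_n$ is controlled, then so is $\sum_ng_n\alpha_n|\hat v_n-v|$.*

*Proof.* Let $D_n=\min_{p\in\mathcal P}\mathrm{KL}(p\|x_n)$, which agrees with Section 4.4 in the unique case. We first claim that

$$\sum_ng_n\big(D_n/n+\alpha_nB_n\big)\quad\text{is controlled.} \tag{16}$$

In the unique case, this is (6). In the general case, the limit $\bar p$ is positive on $I$, because $\lambda_n=-\ln x_n$ is bounded there. So the orthogonal projection of $x_n$ onto $\mathcal L$ eventually lies in $\mathcal P$. Inequalities (7) and (8), which do not use uniqueness, give $D_n=O(G_n+B_n)$ a.s. The claim now follows from (5).

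Next we control the noise. For $\tau>0$, define the martingale tails

$$M_n(a)=\sum_{k\ge n}\alpha_k\big(\ell_k(a)-(Q_ky_k)_a\big)\mathbb 1\{x_k(a)\ge\tau\}.$$

Their terms have conditional variance at most $\alpha_k^2/\tau$, so $\mathbb E\|M_n\|_1\le C\tau^{-1/2}n^{1/2-\alpha}$. Since $0<\nu\le\alpha-\frac12$, the sum $\sum_ng_n\|M_n\|_1/n$ has finite mean. So does $\sum_ng_nr_n$.

Let $N$ be the first index from which $x_k\ge\tau$ on $I$ forever. In the general case, $N$ is a.s. finite for some rational $\tau>0$. In the unique case, take $\tau=\frac12\min_{a\in I}p^*_a$; then $N$ is tame by (6).

Put $F_n=\sum_{k<n}\alpha_k(c_k-v)$. Since $\langle x_k,\ell_k\rangle=c_k$, summing (4) gives, for $p\in\mathcal P$ and $N\le j<n$,

$$F_n-F_j=\mathrm{KL}(p\|x_j)-\mathrm{KL}(p\|x_n)+\langle p,M_j-M_n\rangle+\sum_{k=j}^{n-1}\big[\alpha_k(p^\top Q_ky_k-v)+r_k\big].$$

For an upper bound, choose $p$ to attain $D_j$. For a lower bound, choose $p$ to attain $D_n$. By (3), we get

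$$|F_n-F_j|\le\phi_j+\phi_n+\sum_{k=j}^{n-1}\xi_k, \tag{17}$$

where $\phi_n=D_n+\|M_n\|_1$ and $\xi_k=\alpha_k(\varepsilon_k+B_k)+r_k$.

For $j<N$, redefine $\phi_j=N+\phi_N$. Since $|F_{k+1}-F_k|\le1$, inequality (17) then holds for all $j<n$. The modified terms contribute at most $N(N+\phi_N)$ to $\sum_n g_n\phi_n/n$, and $\phi_N\le CN\sum_{n\ge N}g_n\phi_n/n$. Together with (16), this shows that $\sum_ng_n(\phi_n/n+\xi_n)$ is controlled.

Summation by parts gives

$$n(\hat v_n-v)=\sum_{j=1}^n\big(j^\alpha-(j-1)^\alpha\big)(F_{n+1}-F_j).$$

Insert (17), exchange the sums, and use

$$j^\alpha-(j-1)^\alpha\le j^{\alpha-1},\qquad\sum_{j\le n}j^{\alpha-1}\le Cn^\alpha,\qquad\sum_{n\ge j}g_nn^{-1-\alpha}\le Cg_jj^{-\alpha}.$$

The result is

$$\sum_ng_n\alpha_n|\hat v_n-v|\le C\sum_ng_n\big(\phi_n/n+\xi_n\big),$$

and the right side is controlled. ∎

### B.2 Backward Induction

Let $\omega_n=g_n\alpha_n$. This sequence is decreasing, is at most one, and satisfies $\omega_k\le(n/k)^4\omega_n$ for $n\ge k$. Let $\hat V^{(n)}$ be the critic at the start of episode $n$, and put

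$$\Sigma(s)=\sum_n\omega_n\,|\hat V^{(n)}(s)-V^*(s)|.$$

We show that every $\Sigma(s)$ is controlled. This is trivial at terminal states. Assume it for $\mathcal S_{h+1}$, and fix $s\in\mathcal S_h$.

**The actors at $s$.** Let $T_k\ge k$ be the episode of the $k$-th visit to $s$. By exploring starts, $T_k$ is at most a sum of $k$ i.i.d. geometric variables of mean at most $1/\pi_0$. The maximal inequality for averages shows that $\Theta=\sup_kT_k/k$ satisfies $\mathbb P\{\Theta>t\}\le1/(\pi_0t)$. So $\Theta$ is tame.

Let $\mathcal F_k$ be the history up to the $k$-th arrival at $s$. With this filtration, the updates at $s$ are bandit play for $A=A_s$, with

$$Q_k(a,b)=\mathbb E[\text{cost}\mid s,a,b]+\sum_{s'}\mathbb P(s'\mid s,a,b)\,\hat V^{(T_k)}(s').$$

Consequently,

$$\sum_k\omega_k\varepsilon_k\le\Theta^4\sum_{s'\in\mathcal S_{h+1}}\Sigma(s'),$$

which is controlled. Thus Theorem 3 and Lemma 12 apply at $s$. In the unique case, so does Theorem 4.

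**The critic at $s$.** Let $u_n=\omega_n|\hat V^{(n)}(s)-V^*(s)|\in[0,1]$, and let $\iota_n$ indicate that episode $n$ visits $s$. After $k$ visits, the critic at $s$ equals $\hat v_k$. Hence

$$\sum_nu_n\iota_n\le1+\sum_k\omega_k|\hat v_k-V^*(s)|,$$

which is controlled by Lemma 12.

The number $u_n$ is known before episode $n$, and $\iota_n=1$ with conditional probability at least $\pi_0$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le n}u_k(\pi_0/2-\iota_k)\big)$ is a supermartingale. Therefore

$$\frac{\pi_0}2\,\Sigma(s)\le\sum_nu_n\iota_n+Z',\qquad\text{where }\mathbb P\{Z'>t\}\le e^{-t}.$$

So $\Sigma(s)$ is controlled, and the induction is complete.

**Conclusion.** For any Markov policy $x$, dynamic programming gives

$$V^{x,\dagger}(s)-V^*(s)\le\Big[\max_b(A_s^\top x(s))_b-V^*(s)\Big]+\max_{s'\in\mathcal S_{h+1}}\big[V^{x,\dagger}(s')-V^*(s')\big].$$

By Theorem 3, each $x^{(n)}(s)$ converges a.s. to a minimax strategy of $A_s$. The displayed inequality then shows that the limiting policy is minimax.

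In the unique case, $x^{(n)}(s)$ is the $k$-th iterate at $s$ for some $k$ with $n/\Theta\le k\le n$. By (6), its distance from the minimax strategy of $A_s$ is at most a tame variable, the same for all $n$, times $n^{-\nu/2}\ln^{3/2}(n+2)$. Summing the displayed inequality over the $H$ layers proves the finite-time bound. ∎
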